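# The Hard Problem of Question Choice: Which Causal Questions Can Be Answered Optimally without Faithfulness?

Claude

*Autonomous unpublished manuscript*

Lin and Zhang justify inferring causal structure as if the Faithfulness condition were true: the best achievable mode of convergence requires it. Their learner is asked for an entire Markov equivalence class. This article examines what happens when we ask for less, still with categorical variables, no hidden common causes, and IID nonexperimental data. A question with at most three answers admits their mode of convergence exactly when it is convex with respect to simplicity. With three or more variables, the question of whether one variable causes another throughout the true class fails this test. With four answers, it is undecidable, by reduction from a theorem of Li, whether a question admits that mode for all finite ranges of its variables. Finally, when each variable has at least four values, I determine the questions on which all optimal learners of the entire class always agree in the limit.

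**1. Introduction.** People who study a causal system seldom need to know all of it. They want to know whether this variable affects that one, or whether two variables are directly connected. Such questions are coarser than the question of what the whole structure is, so one would expect them to be easier.

Lin (2019) and Lin and Zhang (2020) give an account of what it takes to answer the whole question well. No method converges to the true Markov equivalence class in every possible state. But some methods converge *almost everywhere*, *on a maximal domain*, and *with adherent local uniformity*. Call a method with those three properties **optimal**. Every optimal method succeeds in all faithful states, so the standard practice is justified without assuming Faithfulness.

Lin motivates this account by the usefulness of particular causal truths. Which questions about particular truths, then, have an optimal method? The requirement of adherent local uniformity is modeled on one of Nozick's (1981) conditions for knowledge, and Nozick's theory is known for letting one know a proposition without knowing its consequences. We will see that optimality behaves in a similar way.

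I illustrate the difficulty (sec. 2) and explain why existing results do not resolve it (sec. 3). I then give an exact criterion for questions with at most three answers, and an undecidability theorem for questions with four answers and unspecified ranges (secs. 4–6). The last section determines what the optimal methods for the whole question agree on, when each variable has at least four values (sec. 7). Throughout, variables are categorical and fully observed, and data are nonexperimental and IID. Defined terms appear in **boldface**.

**2. The Problem Illustrated.** Take three binary variables $X$, $Y$, and $Z$. Our data cannot separate Markov equivalent graphs, so we ask a modest question: Is $Y$ a cause of $Z$ in *all*, in *none*, or in only *some* of the graphs equivalent to the true one? Here are three possibilities, in order of increasing complexity.

| Graph | Arrows | True answer |
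|---|---|---|
| $G_{\text{low}}$ | $Y\to Z$ | some |
| $G_{\text{mid}}$ | $Y\to Z,\ X\to Z$ | all |
| $G_{\text{high}}$ | $Y\to Z,\ X\to Z,\ X\to Y$ | some |

A method that succeeds almost everywhere must converge to "some" under a distribution $P$ generated by $G_{\text{low}}$. The same $P$ can be generated by $G_{\text{high}}$, and the method is right in that state too. Adherence demands that this success survive small perturbations. Since $G_{\text{high}}$ can generate every distribution, the method must converge to "some" on an entire ball around $P$.

But that ball contains an open patch of the distributions generated by $G_{\text{mid}}$, for which the truth is "all." So the method does not succeed almost everywhere. This question has no optimal method, although the finer question has one.

There is a second difficulty. The question of whether two given variables are adjacent does have optimal methods. As we will see, they all converge to "no" exactly when the two variables are independent given some set of other variables. Now let $X$ and $Y$ be independent fair coins, and let $Z$ be their sum modulo 2. The three variables are pairwise independent, so the optimal methods for the three adjacency questions all converge to "no." Yet every graph that can generate this distribution has at least two edges. The best answers to the parts cannot all be true.

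**3. The Old Solution.** The obvious way to answer a coarse question is to learn the whole equivalence class and read the answer off. The examples show that this need not preserve optimality. A coarse answer is true in more states, and adherence is demanded in every state in which the method succeeds.

Lin and Zhang (2020) define their modes of convergence for arbitrary sets of hypotheses, but their theorems concern Markov equivalence classes. They show that an optimal method must converge to a minimal structure, and that there is a choice when several structures are minimal. It is also known that the minimal class is unique only when the distribution is faithful to it (Lam, Andrews, and Ramsey 2022; Teh, Sadeghi, and Soo 2024). These results do not say which coarser questions have optimal methods, or what different minimal structures must share.

The table in section 2 is a short instance of a phenomenon studied by Kelly and Mayo-Wilson (2010): conclusions about an arrow can flip repeatedly as edges are added. They assume Faithfulness and use such chains to force a learner to retract. Without that assumption, I will argue, the same chains determine which modes of convergence are available.

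**4. A New Approach.** Let us treat the question as something that can vary. A **question** is a partition of the causal graphs on a given set of variables into at least two **answers**, with Markov equivalent graphs receiving the same answer. The **whole question** has one answer for each equivalence class. One question **settles** another if it refines it.

Write $G\preceq H$ if $G$ entails every independence statement that $H$ entails. Say that $G$ is **strictly simpler** than $H$ if, in addition, they are not equivalent. The empty graph is at the bottom of this order, and the complete graphs are at the top.

A question is **convex** if, whenever $G\preceq K\preceq H$ and $G$ and $H$ have the same answer, $K$ has that answer too. It is **ranked** if its answers can be listed so that, whenever $G\preceq H$, the answer of $G$ comes no later than that of $H$. Finally, $Y$ is a **definite cause** of $Z$ in $G$ if $Y$ is an ancestor of $Z$ in every graph equivalent to $G$.

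> **Theorem 1.** Fix $p\ge2$ variables, each with a finite range of at least two values. Suppose that data are nonexperimental and IID, and that any causal Bayesian network on those variables may be the true one. Then:
>
> 1. Every question has a method that converges to the truth almost everywhere and on a maximal domain. A question has a method that converges almost everywhere and with adherent local uniformity if and only if it is convex.
> 2. Every ranked question has an optimal method. A question with at most three answers has an optimal method if and only if it is convex. For a question with two answers, all optimal methods converge to the truth in the same states.
> 3. For $p\ge3$, the question of whether $Y$ is a definite cause of $Z$ has no optimal method. For $p\ge6$, the least number of answers in a question that settles it and has an optimal method is greater than $\binom{p-4}{2}$ and at most $\binom p2+1$.

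So we can ask optimally for the skeleton, for the number of edges, or for the neighbors of a variable, since those questions are ranked. But to ask optimally about a single causal direction, we must embed it in a question with roughly $p^2/2$ answers or more.

The bearing on the standard practice can be put as an argument.

> **Premise 1.** Among the modes that include almost everywhere convergence, a method need only achieve the best one achievable for the question it is meant to answer.
>
> **Premise 2.** For the question of definite causation with $p\ge3$, that mode is "almost everywhere" plus "on a maximal domain" (theorem 1).
>
> **Premise 3.** That mode is compatible with failure in any one chosen faithful state in which $Y$ is a definite cause of $Z$ (sec. 6).
>
> **Conclusion.** Applied to that question, the modes of convergence do not require us to infer as if Faithfulness were true.

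Lin's guideline has two steps: find out what is achievable, and then achieve the highest achievable mode, provided that there is a unique one. With four answers, both steps run into trouble.

> **Theorem 2.** Keep the assumptions of theorem 1 about data and networks.
>
> 1. Some convex question with four answers, about four binary variables, has no optimal method.
> 2. No algorithm decides, given a finite set of variables and a convex question with four answers, whether that question has an optimal method for every assignment of finite ranges to the variables.

For a convex question without an optimal method, almost everywhere convergence can be combined with a maximal domain, or with adherence, but not with both. So no achievable mode is highest. Part 2 says that it is undecidable whether a question falls into this predicament for some choice of ranges. Its proof uses a theorem of Li (2024), stated below.

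**5. Definitions.** Graphs are directed and acyclic. Let $\mathcal I(G)$ be the set of conditional independence statements that $G$ entails by d-separation, and let $\mathcal I(P)$ be the set of those that hold under distribution $P$. Then $G$ is **Markov** to $P$ if $\mathcal I(G)\subseteq\mathcal I(P)$, and $P$ is **faithful** to $G$ if the two sets are equal.

Let $\Delta_G$ be the set of distributions to which $G$ is Markov. Zero probabilities are allowed. Note that $G\preceq H$ implies $\Delta_G\subseteq\Delta_H$. A **state** is a pair $(G,P)$ with $P\in\Delta_G$. For an answer $a$, let $\Delta_a=\bigcup_{G\in a}\Delta_G$. Distance $d$ is total variation distance.

A **method** maps finite samples to answers. It **converges to $a$ under $P$** if its chance of outputting $a$ tends to 1 under IID sampling from $P$. Following Lin and Zhang, it converges to the truth:

- **almost everywhere** if, for each $G$, the distributions under which it fails to converge to the answer of $G$ form a nowhere dense subset of $\Delta_G$;
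- **on a maximal domain** if no method converges to the truth in a strictly larger set of states;
- **with adherent local uniformity** if, whenever it converges to the truth in $(G,P)$, it does so uniformly on a neighborhood of $P$ in $\Delta_G$. I then call the method **adherent**.

Lin (2019) instead pools the states of each answer into one space. For the whole question this makes no difference. For coarser questions it leaves adherence unchanged and weakens "almost everywhere." The weaker reading does not rescue the standard practice: the proof below shows that an adherent method for a nonconvex question fails on a nonempty open subset of some $\Delta_G$, and hence in some faithful states.

I use three standard facts.

**Fact 1.** Each independence statement holds on a closed set of distributions. So each $\Delta_G$ is closed, and each $P$ has a radius $r(P)>0$ such that $d(P,P')<r(P)$ implies $\mathcal I(P')\subseteq\mathcal I(P)$.

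**Fact 2.** For any finite ranges of at least two values, the distributions faithful to $G$ are open and dense in $\Delta_G$ (Meek 1995; Lin and Zhang 2020; Boeken, Forré, and Mooij 2024, theorem 5).

**Fact 3.** Two variables are nonadjacent exactly when some set d-separates them. Two graphs are equivalent exactly when they have the same skeleton and v-structures. Deleting an arrow makes a graph strictly simpler, and a strictly simpler graph has a strictly smaller skeleton. In a graph without v-structures, d-separation is separation in the skeleton, and any given variable has no parents in some equivalent graph (Verma and Pearl 1990; Lauritzen 1996).

**6. Proofs.** Given a method, let $D_a$ be the set of $P\in\Delta_a$ under which it converges to $a$. These sets are pairwise disjoint, and they determine the states in which the method converges to the truth. The first lemma turns our problem into one about these sets.

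> **Lemma 1.** (i) A method has a maximal domain if and only if the sets $D_a$ cover all distributions. (ii) If a method is adherent, each $D_a$ is open in $\Delta_a$. Conversely, any pairwise disjoint sets $D_a$, each open in $\Delta_a$, are the sets of some adherent method.

*Proof.* Let $\hat P$ be the empirical distribution at sample size $n$, and let $\varepsilon_n=n^{-1/4}$. By Chebyshev's inequality, the chance that $\hat P$ is within $\varepsilon_n$ of the true distribution tends to 1, uniformly over all distributions.

(i) Suppose that the sets cover all distributions. Any method that succeeds wherever ours does has the same limit under every distribution, so it succeeds nowhere else.

Suppose instead that $P$ is uncovered. Choose $a$ with $P\in\Delta_a$, and **patch** the method by making it output $a$ whenever $d(\hat P,P)\le\varepsilon_n$. It now converges to $a$ under $P$. Under any other distribution, the chance that the patch is used tends to 0. So the domain has strictly grown.

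(ii) Let the method be adherent, and let $P\in D_a$. For each $G\in a$ with $P\in\Delta_G$, the set $D_a$ includes a neighborhood of $P$ in $\Delta_G$. For each other $G\in a$, the closed set $\Delta_G$ is at a positive distance from $P$. There are finitely many graphs, so $D_a$ is open in $\Delta_a$.

For the converse, let $C_a=\Delta_a\setminus D_a$, which is closed. Let $g_a(P)$ be the distance from $P$ to $C_a$, or 1 if $C_a$ is empty. Call $a$ *eligible* if
$$d(\hat P,\Delta_a)\le\varepsilon_n<g_a(\hat P).$$
Output an eligible answer with the greatest $g_a(\hat P)$, breaking ties in a fixed order. If none is eligible, output one of two fixed answers according to the parity of $n$.

Let $P\in D_a$. Choose $\eta>0$ so that $g_a(P)\ge5\eta$, and so that $d(P,\Delta_b)\ge5\eta$ whenever $P\notin\Delta_b$. Suppose that the true distribution $P'$ lies in $\Delta_a$ within $\eta$ of $P$, and that $d(\hat P,P')\le\varepsilon_n<\eta$. Then $d(\hat P,P)<2\eta$, so $a$ is eligible and $g_a(\hat P)>3\eta$. Consider any $b\ne a$. If $P\notin\Delta_b$, then $b$ is ineligible. If $P\in\Delta_b$, then $P\in C_b$ by disjointness, so $g_b(\hat P)<2\eta$. The output is therefore $a$, and convergence is uniform on this neighborhood.

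Finally, let $P$ lie in no $D_b$. For each $b$, either $P\notin\Delta_b$ or $P\in C_b$. So with chance tending to 1 no answer is eligible. The method then alternates, and converges to no answer under $P$. QED

The next lemma is Lin's argument about the Unfaithful Plane, applied to an arbitrary question.

> **Lemma 2.** Let a method be adherent and converge to the truth almost everywhere. If it converges to $a$ under some $P\in\Delta_K$, and $K\preceq H$ for some $H\in a$, then $K\in a$.

*Proof.* We have $\Delta_K\subseteq\Delta_H\subseteq\Delta_a$. By lemma 1, $D_a\cap\Delta_K$ is open in $\Delta_K$, and it contains $P$. If $K\notin a$, the method fails throughout this nonempty open set. QED

*Proof of Part 2 of Theorem 1.* Let a question be ranked by the list $a_1,\dots,a_m$. Put
$$D_{a_i}=\Delta_{a_i}\setminus\bigcup_{j<i}\Delta_{a_j}.$$
These sets are disjoint and relatively open, and they cover all distributions. If $P$ is faithful to $G\in a_i$, every graph Markov to $P$ lies above $G$, so $P\in D_{a_i}$. Lemma 1 and fact 2 yield an optimal method.

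Next, suppose that some adherent method converges almost everywhere, and let $G\preceq K\preceq H$ with $G,H\in a$. The method converges to $a$ under some $P\in\Delta_G\subseteq\Delta_K$, so $K\in a$ by lemma 2. Convexity is therefore necessary, whatever the number of answers.

In a convex question, the answer of the empty graph is closed downward, and the answer of the complete graphs is closed upward. These two answers differ, or there would be only one answer. So a convex question with at most three answers is ranked: put those two first and last.

If there are just two answers, call them $b$ (bottom) and $t$ (top). By lemma 2, with $H$ complete, an optimal method cannot converge to $t$ on $\Delta_b$. By lemma 1(i), it converges to $b$ on $\Delta_b$ and to $t$ elsewhere. QED

This also verifies the claim about adjacency in section 2. There $\Delta_b$ consists of the distributions satisfying some statement $X\perp Y\mid S$. For that statement is equivalent to the Markov condition for the complete graph ordered $S,X,Y,\dots$ with the arrow $X\to Y$ deleted.

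*Proof of Part 1 of Theorem 1.* The whole question is ranked by any linear extension of $\preceq$, so it has an optimal method. Reading off the answer to another question preserves almost everywhere convergence. It also preserves the covering condition of lemma 1(i). This proves the first claim.

We have seen that convexity is necessary for the second. For sufficiency, let $D_a$ consist of those $P\in\Delta_a$ such that
$$d(P,P_0)<r(P_0)/2\quad\text{for some }P_0\text{ faithful to a graph in }a.$$
This set is open in $\Delta_a$ and contains every such $P_0$. By lemma 1 and fact 2, it remains only to prove disjointness.

Let $P\in D_a\cap D_b$, with witnesses $P_0$ faithful to $G\in a$ and $P_1$ faithful to $K\in b$. We may assume $r(P_1)\le r(P_0)$. Then $d(P_0,P_1)<r(P_0)$, so $\mathcal I(P_1)\subseteq\mathcal I(P_0)$, which says that $G\preceq K$. Also, some $H\in a$ is Markov to $P$. Since $d(P,P_1)<r(P_1)$, we have $\mathcal I(H)\subseteq\mathcal I(P)\subseteq\mathcal I(P_1)$, which says that $K\preceq H$. By convexity, $K\in a$, so $a=b$. QED

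To verify premise 3, take a method with the first two properties and a faithful state $(G,P)$ whose answer is "yes." Patch the method to say "no" at $P$. That answer is true of the complete graphs, so the domain is still maximal. The limit has changed under only one distribution, and no $\Delta_H$ has isolated points. So convergence still holds almost everywhere.

*Proof of Part 3 of Theorem 1.* The answer is "no" for the empty and complete graphs, and "yes" for the graph whose only arrows are $X\to Z\leftarrow Y$. So the question is not convex.

Call a step in a $\preceq$-increasing chain a *flip* if this answer changes at that step. Let $f(G)$ be the greatest number of flips in a chain from the empty graph to $G$. Then $f$ is monotone, it is at most $\binom p2$ by fact 3, and its parity gives the answer. So the question "What is $f(G)$?" is ranked and settles ours. This gives the upper bound.

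A convex question that settles ours must give different answers to any two members of a chain with a flip between them. So it suffices to find a chain with at least $\binom{p-4}{2}$ flips.

Name the variables $W_1,\dots,W_m,C,Y,Z$, where $m=p-3$. For $0\le i<j\le m$, let $G_{j,i}$ have the following edges:

- all edges among $W_1,\dots,W_{j-1},C$;
- the edges joining $W_j$ to $W_1,\dots,W_i$;
- the edges $CY$ and $YZ$.

Orient them by the order $W_1,\dots,W_i,W_j,W_{i+1},\dots,W_{j-1},C,Y,Z$. These graphs have no v-structures, and their skeletons grow with $(j,i)$ in lexicographic order. By fact 3, they form a chain, and each has the answer "no."

When $i+2<j$, add $W_j\to W_{i+2}$ to $G_{j,i}$, and call the result $G'$. It has the v-structure $W_j\to W_{i+2}\leftarrow W_{i+1}$. Every consecutive triple on the path $W_j,W_{i+2},C,Y,Z$ is an unshielded noncollider. So that path is directed in every equivalent graph, and the answer of $G'$ is "yes." Adding $W_j\to W_{i+1}$ to $G'$ gives a graph with no v-structures and the skeleton of $G_{j,i+2}$. Hence $G_{j,i}\preceq G'\preceq G_{j,i+2}$.

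Using the even values of $i$, we obtain $2\lfloor(j-1)/2\rfloor\ge j-2$ flips for each $j\ge2$. The total is at least $\binom{m-1}{2}=\binom{p-4}{2}$. QED

For theorem 2, let $G_0,G_1,G_2$ be graphs on a set $V$, and let $U$ be one more variable. Say that a set $J$ of independence statements about $V\cup\{U\}$ **fits** $G_i$ if $\mathcal I(G_i)\subseteq J$. Call the triple **proper** if:

- neither $G_1\preceq G_0$ nor $G_2\preceq G_0$; and
- for every graph $K$ on $V\cup\{U\}$, if $\mathcal I(K)$ fits both $G_1$ and $G_2$, it fits $G_0$.

Properness can be checked by d-separation.

> **Lemma 3.** From a proper triple one can compute a convex question on $V\cup\{U\}$ with four answers and the following property. For each assignment of ranges, the question has an optimal method if and only if $\Delta_{G_1}\cap\Delta_{G_2}\subseteq\Delta_{G_0}$ for those ranges.

*Proof.* Label sets of statements as follows, where $i\in\{1,2\}$:
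$$q(J)=\begin{cases}0&\text{if $J$ fits }G_0,\\ i&\text{if $J$ fits $G_i$ alone and contains }U\perp V,\\ 3-i&\text{if $J$ fits $G_i$ alone and does not contain }U\perp V,\\ 3&\text{if $J$ fits none of the three graphs.}\end{cases}$$
The label is undefined only when $J$ fits $G_1$ and $G_2$ but not $G_0$. Give each graph $K$ the answer $q(\mathcal I(K))$, which is defined by properness.

*Step 1: All four answers occur.* Let $G_i^-$ be $G_i$ with $U$ isolated. Let $G_i^+$ be $G_i$ with $U$ a child of every variable in $V$. Both entail the same statements about $V$ as $G_i$ does. So $G_0^+$ has answer 0. For $i=1,2$, properness implies that $\mathcal I(G_i^\pm)$ fits $G_i$ alone, so $G_i^-$ has answer $i$ and $G_i^+$ has answer $3-i$. It also follows that none of the three given graphs is complete, so the complete graphs have answer 3.

*Step 2: If $J_1\subseteq J_2\subseteq J_3$ and $q(J_1)=q(J_3)=a$, then $q(J_2)=a$.* This is immediate for $a=0$ and $a=3$. Otherwise $J_1$ fits some $G_i$ alone. Then $J_3$ fits that $G_i$ too, and so fits it alone. Having the same label, $J_1$ and $J_3$ agree about $U\perp V$. So $J_2$ agrees with them in both respects. In particular, the question is convex.

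*Step 3: The inclusion is sufficient.* If it holds, $q(\mathcal I(P))$ is defined for every $P$. Let $D_a$ be the set of distributions with label $a$. These sets partition the distributions, and each faithful distribution lies in the set for its graph's answer. By step 1, $D_a\subseteq\Delta_a$. Indeed, $G_0^+$ is Markov to every member of $D_0$, and a complete graph to every member of $D_3$. For $a=1,2$, one of $G_a^-$ and $G_{3-a}^+$ is Markov to each member of $D_a$.

Let $P\in D_a$, and let $P'\in\Delta_a$ satisfy $d(P,P')<r(P)$. Then $\mathcal I(K)\subseteq\mathcal I(P')\subseteq\mathcal I(P)$ for some $K$ with answer $a$. By step 2, $P'\in D_a$. So $D_a$ is open in $\Delta_a$, and lemma 1 yields an optimal method.

*Step 4: The inclusion is necessary.* Take a counterexample to it, and extend it to a distribution $P$ in which $U$ is independent of $V$. Both $G_1^-$ and $G_2^-$ are Markov to $P$, and no graph with answer 0 is. By lemma 1(i), an optimal method would converge under $P$ to 1, 2, or 3. Lemma 2 excludes each:

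- Answer 1 is excluded because $G_2^-\preceq G_2^+$, and these have answers 2 and 1.
- Answer 2 is excluded because $G_1^-\preceq G_1^+$, and these have answers 1 and 2.
- Answer 3 is excluded because $G_1^-$ lies below a complete graph. QED

The remaining ingredient is the following result.

> **Li's Theorem** (Li 2024). No algorithm decides, given two directed acyclic graphs on a finite set of variables and a conditional independence statement, whether that statement holds for all finitely valued random variables that satisfy the Markov conditions of both graphs.

*Proof of Theorem 2.* A statement $A\perp B\mid C$ is equivalent to the Markov condition of a graph. Order the variables as $C$, $A$, $B$, and the rest, and include every arrow except those from $A$ to $B$.

For part 1, let $V=\{X,Y,Z\}$. Let $G_1$, $G_2$, and $G_0$ express $X\perp Y$, $X\perp Z$, and $X\perp\{Y,Z\}$, respectively. Neither of the first two statements alone implies the third, but together they do so for d-separation. So the triple is proper. The coin example of section 2 violates the inclusion in lemma 3.

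For part 2, suppose that the algorithm existed. Given an instance of Li's problem, express its statement by a graph $G_0$. If the first condition of properness fails, the implication holds. If the second fails for a graph $K$, a distribution faithful to $K$ refutes the implication. Otherwise, apply the supposed algorithm to the question of lemma 3. This would decide Li's problem. QED

**7. Closing: What the Best Methods Agree On.** One might respond by evaluating methods only on the whole question, and accepting whatever the optimal ones say about its parts. They agree under faithful distributions, but we are not assuming Faithfulness. So let us ask on which questions they always agree.

The **outline** of a graph is its partition into connected components, together with the information about which components are complete.

> **Theorem 3.** In the setting of theorem 1, suppose that each variable has at least four values. Then, for any question $Q$, the following are equivalent:
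>
> 1. Under each distribution, all optimal methods for the whole question converge to the same answer to $Q$.
> 2. Graphs with the same outline have the same answer to $Q$.

*Proof.* Call $G$ **minimal** for $P$ if it is Markov to $P$ and no strictly simpler graph is. Call two graphs **rivals** if they are minimal for a common distribution.

*Step 1: Reduction to rivals.* This step recovers a result of Lin and Zhang. By lemmas 1 and 2, an optimal method converges under $P$ to the class of a minimal graph. Conversely, let $G$ be minimal for $P$. Rank the whole question by a linear extension of $\preceq$ that begins with the classes strictly below $G$, followed by the class of $G$. The resulting optimal method converges to that class under $P$.

So condition 1 says that rivals have the same answer. We must show that two graphs are linked by a sequence of rivalries exactly when they have the same outline.

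*Step 2: Rivals have the same outline.* Suppose that $G$ is Markov to $P$ and that a set $A$ is independent of its complement. The conditional distribution of each variable given its parents then depends only on the parents on its own side. Hence:

($*$) Deleting all arrows between $A$ and its complement leaves a graph Markov to $P$.

So if $G$ is minimal, a set is a union of components exactly when it is independent of its complement. The components are thus determined by $P$. Moreover, a component is incomplete exactly when some statement $X\perp Y\mid S$ holds among its variables. An incomplete component entails such a statement, and a complete one satisfying such a statement could be replaced by a strictly simpler graph. So $P$ determines the outline.

*Step 3: Three ways to obtain rivals.* Given two distributions of binary variables, draw from them independently and let each variable record its pair of bits. This uses four values. A statement holds in this product exactly when it holds in both factors, because conditional mutual informations add (cf. Geiger and Pearl 1993).

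So a graph is Markov to the product exactly when it is Markov to both factors. If a factor is faithful to a graph, the edges of that graph are *forced*: they occur in the skeleton of every graph Markov to the product. By fact 3, a Markov graph whose edges are all forced is minimal.

*(a) Reverse one arrow, keeping the graph acyclic.* Take one factor faithful to that arrow alone, and the other faithful to the graph without it. Both graphs are Markov to the product, and all their edges are forced. So they are rivals.

Any two orders of the variables are connected by adjacent transpositions. Hence all graphs with the same skeleton are linked, and in the next two moves we may choose orientations freely.

*(b) If a set $A$ induces a tree in the skeleton, replace it by any other tree on $A$.* Orient each tree away from a root. Orient the remaining edges by a common order that puts $A$ first. In the first factor, let all variables in $A$ equal one fair bit, with the others constant. Let the second factor be faithful to the remaining edges.

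Both graphs are Markov to the product. A strictly simpler Markov graph would have to lack a tree edge, so its restriction to $A$ would be disconnected. Applying ($*$) to the first factor, two copies of a fair bit would be independent. So both graphs are minimal.

*(c) If $A,B,Z$ form a triangle, and $Z$ has a neighbor $C\ne A$ not adjacent to $A$, delete the edge $AB$.* Orient the original skeleton by an order ending in $A,Z$, obtaining $H$. Orient the new skeleton by the same order with its last two members exchanged, obtaining $G$.

Take the first factor faithful to $B\to Z\to A$ alone. Take the second faithful to $H$ with the three triangle edges removed, which is a subgraph of both $G$ and $H$. Both graphs are Markov to the product. All edges of $G$ are forced, so $G$ is minimal.

Suppose that some $K$ strictly simpler than $H$ were Markov to the product. It would have the skeleton of $G$. Now $H$ entails that $A$ and $C$ are independent given all variables other than $A$, $C$, and $Z$, so $K$ entails this too. In $K$, therefore, $Z$ is a collider on the path $A,Z,C$ and has no descendant in that conditioning set. The set contains $B$, so $K$ contains $A\to Z\leftarrow B$. Since $A$ and $B$ are nonadjacent, $K$ entails $A\perp B\mid S$ for some $S$ omitting $Z$. No such statement holds in the first factor. So $H$ is minimal as well.

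*Step 4: Graphs with the same outline are linked.* Consider an incomplete component. If it contains a triangle, extend the triangle to a maximal clique. Some $C$ outside the clique is adjacent to a member $Z$ and, by maximality, nonadjacent to a member $A$. With a third member as $B$, move (c) deletes an edge.

If the component has a cycle but no triangle, take consecutive variables $A,B,C$ on a shortest cycle. They induce a path. Move (b) replaces $AB$ by $AC$, which produces a shorter cycle without changing the number of edges.

Both operations leave the component connected and incomplete. Repeating them turns it into a tree, and move (b) turns that tree into any chosen tree on the same variables. Do this for each incomplete component. Two graphs with the same outline are thereby linked to graphs with the same skeleton, and hence, by (a), to each other. QED

Combine this with the uniqueness claim in theorem 1. When the variables have at least four values, for every yes-or-no question not settled by the outline, some optimal method for the whole question answers it nonoptimally. For the question of definite causation among three or more variables, every method does. A justification of the standard practice by these modes of convergence therefore needs a further premise, one that says why the whole question, or some other suitable question, is the one by which a method should be judged.
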